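# Sparse Principal Subspaces beyond the Spiked Wigner Model: Signal Strength Requirements at Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the leading $r$-dimensional eigenspace of a symmetric $d\times d$ matrix $M$ from $Y=M+W$, where $W$ is Gaussian Wigner noise. The eigenspace is supported on $s$ coordinates and has eigengap $\beta$. Otherwise $M$ is arbitrary, with polynomially bounded norm. For $M=\beta uu^\top$, Cai, Xian and Ying showed that $\beta=\widetilde\Omega(\sqrt s/\|u\|_\infty)$ suffices in polynomial time. We define a peak level $\alpha\in[\sqrt{r/s},1]$ of a subspace, equal to $\|u\|_\infty$ when $r=1$. We give a polynomial-time estimator whose mean squared sine error vanishes once $\beta\gg\sqrt s\log^2d/\alpha$, with no further dependence on the rank or on the rest of the spectrum. An analogous bound holds for sub-Gaussian samples with arbitrary covariance. Under the $k$-partite planted clique conjecture, the Wigner requirement is optimal up to logarithms whenever $s\le d^{1/2-c}$, $r\le s/8$ and $\alpha\le1/2$. In this range the computational-statistical gap is therefore $1/\alpha$, up to logarithms. The estimator uses calibrated forecasting to build surrogate matrices and averages their spectral projectors.

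## 1. Introduction

We consider the observation model

$$Y=M+W,\tag{1}$$

where $M\in\mathbb R^{d\times d}$ is an unknown symmetric matrix and $W\sim\mathrm{GOE}(d)$ has off-diagonal variance one. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$, with orthonormal eigenvectors $u_1,\dots,u_d$. The target is the principal subspace $\mathcal U=\mathrm{span}(u_1,\dots,u_r)$, with basis $U=[u_1,\dots,u_r]$ and projector $P=UU^\top$. We call it $s$-sparse if $U$ has at most $s$ nonzero rows. The signal strength is the eigengap $\beta=\lambda_r-\lambda_{r+1}$. A rank-$r$ projector $\hat P$ is judged by the mean squared sine of the principal angles,

$$\mathrm{err}(\hat P)=\frac{\|\hat P-P\|_F^2}{2r}=1-\frac{\langle\hat P,P\rangle}{r}.$$

The sparse spiked Wigner model is the case $M=\beta uu^\top$.

**Information-theoretic limits** Exhaustive search over supports is consistent when $\beta\gg\sqrt{s\log d}$, whatever the rank, and no estimator is consistent when $\beta\ll\sqrt s$. See Vu & Lei (2013) and Cai, Ma & Wu (2013) for the covariance versions, and Proposition 3.4 below.

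**Polynomial-time algorithms** Earlier guarantees either exploit the shape of the signal or allow a general matrix.

*Methods for spiked matrices.* For flat spikes with $s\ll\sqrt d$, planted clique reductions show that $\beta=\widetilde\Omega(s)$ is needed (Brennan et al., 2018, following Berthet & Rigollet, 2013). Cai, Xian & Ying (2026) proved that thresholding one column of $Y$ succeeds at $\beta\gtrsim\sqrt{s\log d}/\|u\|_\infty$, so one large entry removes the gap. Cai, Xian & Ying (2025) treat spiked covariances, for which Xu et al. (2025) obtain further gains from the whole amplitude profile. These results concern a single spike on an isotropic background.

*Methods for general matrices.* The Fantope relaxation (Vu et al., 2013) and its refinement (Wang et al., 2014) allow arbitrary $M$ and $r$. In model (1), the Fantope bound gives consistency for $\beta\gg s\sqrt{\log d/r}$. The truncated power method (Yuan & Zhang, 2013) can use a large entry as a starting point for one eigenvector, at a price in $\|M\|/\beta$. Kumar et al. (2026) prove global convergence of a restarted version from $\widetilde O(s^2)$ samples. They also show that several thresholding methods fail on general covariances, and they exhibit a barrier to reaching higher rank by deflation. Iakovidis & Pensia (2026) give fast certificates, also at the $s^2$ scale. We know of no earlier guarantee that reaches the statistical scale $\sqrt s$ for general $M$ and growing $r\ll s$.

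**The computational-statistical gap and three regimes** Two quantities govern our results. Neither depends on the choice of basis:

$$R=\max_{v\in\mathcal U,\ \|v\|_2=1}\|v\|_1,\qquad \frac1{\alpha^2}=\min_{w\in[0,1]^d,\ \sum_jw_j\le r}\ \frac1r\operatorname{tr}\Big[\big(U^\top\mathrm{diag}(w)U\big)^{-1}\Big].\tag{2}$$

We call $\alpha\le1$ the *peak level*. It is the A-optimality criterion of experimental design, applied to the rows of $U$.

For $r=1$ we have $R=\|u\|_1$ and $\alpha=\|u\|_\infty$. In general, $\alpha$ is at least the smallest singular value of any $r\times r$ submatrix of $U$. For an $s$-sparse subspace, $R\le\sqrt s$, and uniform weights on $s$ coordinates containing the support give $\alpha\ge\sqrt{r/s}$.

Suppose that $1\ll s\le d^{1/2-c}$, $r\le s/8$ and $\sqrt{r/s}\le\alpha\le1/2$. Consider all matrices of norm at most $d^{10}$ whose principal subspace is $s$-sparse with peak level at least $\alpha$. We establish three regimes for consistent estimation.

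- **Impossible:** $\beta\ll\sqrt s$.
- **Hard:** $\sqrt{s\log d}\ll\beta\ll\sqrt s/(\alpha\log d)$. Exhaustive search succeeds, but no polynomial-time estimator does, under the $k$-partite planted clique conjecture.
- **Easy:** $\beta\gg\sqrt s\log^2d/\alpha$.

**Our contributions**

- We give an estimator with $\mathrm{err}(\hat P)\lesssim R\log^2d/(\alpha\beta)$ for every $M$ of polynomially bounded norm and every $r$ (Theorem 2.2 and Corollary 2.3). The exponent of its running time does not depend on $r$, and it does not need to know $s$, $\alpha$ or $\beta$. Up to logarithms, the required signal strength matches the Fantope bound at the smallest peak level and the statistical limit at constant peak level. The same estimator applies to sub-Gaussian samples with arbitrary covariance.

- Under the $k$-partite planted clique conjecture, and for sparsity at most $d^{1/2-c}$, we show that $R/\alpha$ cannot be improved beyond logarithms (Theorem 3.2). This holds at every rank and for every profile of row norms whose $\ell_1/\ell_\infty$ ratio is at least 4, each norm being repeated $r$ times.

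Our method neither thresholds nor deflates. It constructs a list of surrogate matrices that agree with $M$, on average, on linear tests built from the surrogates' own eigenvectors. The construction comes from online learning: approachability (Blackwell, 1956), defensive forecasting (Vovk et al., 2005) and multicalibration (Hébert-Johnson et al., 2018; Noarov et al., 2023). Its inner loop solves an expected variational inequality (Zhang et al., 2025) by online gradient steps (Zinkevich, 2003). What is new here is the choice of tests, and the proof that passing them forces the surrogates to contain the principal subspace.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We write $x_+=\max(x,0)$ and $\|Z\|_{\psi_1}=\inf\{t:\mathbb Ee^{|Z|/t}\le2\}$. Unless fixed otherwise, $C$ and $c$ are universal positive constants that may change from line to line. Algorithms use exact real arithmetic, eigendecomposition and Gaussian sampling.

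## 2. Calibrated surrogates

We work in a sampling model that covers both Wigner noise and sample covariances. We observe $n\ge2$ i.i.d. symmetric matrices $A_1,\dots,A_n$ with

$$\mathbb EA_t=M,\qquad\|y^\top A_tx\|_{\psi_1}\le1\quad\text{for all unit }x,y.\tag{3}$$

This implies $\|M\|\le1$. We add $2I$ to every observation, so that from now on $M$ lies in $\mathcal K=\{H:I\preceq H\preceq3I\}$. Put

$$\ell=\log(dn),\qquad\varepsilon=1/n,\qquad\Theta=\{1,1+\varepsilon,\dots,3\},\qquad J=\lceil4n\ell\rceil.$$

### 2.1. Algorithm

A *surrogate* is a matrix $H\in\mathcal K$. Its eigenvalues are $h_1\ge\dots\ge h_d$, with eigenvectors $x_1,\dots,x_d$ chosen by a fixed rule. Let $E_\theta$ project onto the $x_k$ with $h_k>\theta$, and let $E_{(k)}$ project onto $x_1,\dots,x_k$. For $k>d$, set $h_k=1$ and $E_{(k)}=I$.

A *test* $\tau$ assigns to each surrogate $H$ a linear map $\tau_H$ from symmetric matrices to a fixed Euclidean space. We use two kinds.

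- A *trace test* is $\tau_H(N)=\langle Q(H),N\rangle$, where $Q(H)\succeq0$ and $\operatorname{tr}Q(H)\le1$.
- The *row tests* of a matrix $X(H)$ with $d$ rows and $\|X(H)\|_F\le1$ are the $d$ tests $\tau_H(N)=X(H)^\top Ne_i$, for $i\in[d]$.

Write $\operatorname{avg}$ for the average over a finite list of surrogates. The list is *$\rho$-calibrated* for a family $\mathcal T$ of tests if

$$\|\operatorname{avg}\tau_H(M-H)\|\le\rho\qquad\text{for all }\tau\in\mathcal T.$$

Algorithm 1 produces such a list from $T$ observations, with $\rho\asymp\sqrt{\ell/T}$, for any polynomial-size family. It uses the potential $\phi(y)=\exp\sqrt{1+\|y\|^2}$ and the adjoints $\tau_H^*$.

---

**Algorithm 1** Calibration

1. **Input:** observations $A_1,\dots,A_T$, tests $\mathcal T$
2. Set $\eta=\sqrt{\ell/T}$ and $S_\tau=0$ for all $\tau\in\mathcal T$
3. **for** $t=1,\dots,T$ **do**
   - Define $\Gamma(H)=\sum_\tau\tau_H^*\big(\nabla\phi(\eta S_\tau)\big)\big/\sum_\tau\phi(\eta S_\tau)$
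   - Set $H_{t,1}=2I$. For $l\le dn$, let $H_{t,l+1}$ be the Frobenius projection of $H_{t,l}+\Gamma(H_{t,l})/\sqrt n$ onto $\mathcal K$
   - For all $\tau$, update $S_\tau\leftarrow S_\tau+\frac1{dn}\sum_{l\le dn}\tau_{H_{t,l}}(A_t-H_{t,l})$
4. **Output:** the list $(H_{t,l})_{t\le T,\ l\le dn}$

---

The case of one vector shows why calibration helps. For $\theta\in\Theta$ and $j\in[d]$, define

$$X_{\theta,j}(H)=(\theta-h_1)(\theta I-H)^{-1}e_j\ \text{ if }\theta>h_1,\qquad X_{\theta,j}(H)=0\ \text{ otherwise}.$$

**Proposition 2.1.** *Let $\rho\ge\varepsilon$. Suppose a list is $\rho$-calibrated for the trace test $x_1x_1^\top$ and for the row tests of all $X_{\theta,j}$. Then every unit eigenvector $u$ of $M$, with eigenvalue $\lambda$, satisfies*

$$\operatorname{avg}x_1^\top Mx_1\ \ge\ \lambda-4\rho\,\frac{\|u\|_1}{\|u\|_\infty}.$$

The proof, in Appendix A.3, rests on the identity $u^\top(M-H)X_{\lambda,j}(H)=(\lambda-h_1)_+u_j$. If the surrogates' top eigenvalues are too small, some row test must therefore fail. When $H$ is a multiple of the identity, these tests inspect one column of $M$, as in column thresholding.

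At higher rank this argument is not enough. The direction of $\mathcal U$ that a surrogate misses may vary along the list, and the discrepancies can cancel in the average. We prevent this by counting dimensions relative to a *guide* $G$, a matrix with $0\preceq G\preceq I$ and $\operatorname{tr}G^2\le5r$, which is learned from the previous batch.

Let $\Pi_\theta$ be the orthogonal projector onto $\ker(E_\theta G)$. The family $\mathcal T(G)$ consists of the following tests, for all $\theta\in\Theta$, $j\in[d]$ and $0\le m<J$.

- **(T1)** The trace tests $E_\theta E_{(k)}/k$, for $k\in\{r,5r\}$.
- **(T2)** The row tests of $\mathbf 1\{h_{5r}\le\theta\}\,(H/\theta)^m(I-E_\theta)e_j$.
- **(T3)** The row tests of $X_m/\omega_m$, where

$$X_m=\sqrt\varepsilon\,\big[(H/\theta)^mG\,\Pi_\theta\big]_{\theta\in\Theta},\qquad\omega_m^2=5r\Big(\varepsilon+\frac6{m+1}\Big).$$

The brackets denote horizontal concatenation, and Lemma A.3 checks that $\|X_m\|_F\le\omega_m$. Tests (T1) stop the surrogates from overstating their eigenvalues. Tests (T2) ensure that the next guide has some overlap with $\mathcal U$. Tests (T3) turn that overlap into lower bounds on the surrogates' eigenvalues.

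---

**Algorithm 2** Calibrated Subspace Estimation

1. **Input:** observations $A_1,\dots,A_n$, rank $r$
2. Form $L=\lceil\log_2n\rceil+1$ disjoint batches of size $T=\lfloor n/L\rfloor$, and set $G=0$
3. **for** $i=1,\dots,L$ **do**
   - Run Algorithm 1 on batch $i$ with the tests $\mathcal T(G)$
   - Set $G\leftarrow(\operatorname{avg}E_{(5r)})^{1/2}$
4. Set $\bar Q=\operatorname{avg}E_{(r)}$, averaged over the last list
5. **Output:** the projector $\hat P$ onto the top $r$ eigenvectors of $\bar Q$

---

### 2.2. Computational Complexity

The family $\mathcal T(G)$ has $O(d^2n^2\ell)$ tests, each evaluated by standard linear algebra. Projection onto $\mathcal K$ clips eigenvalues, and at most $dn^2$ surrogates are listed in total. The running time is therefore a fixed polynomial in $d$ and $n$, for every $r$. In particular, the algorithm never searches for the weights $w$ in (2). The degree of the polynomial is high: the method locates the polynomial-time boundary, and we do not propose it as a practical procedure.

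### 2.3. Theoretical analysis

**Theorem 2.2.** *Assume (3). Let $1\le r<d$ and $\beta=\lambda_r-\lambda_{r+1}>0$, and let $R$ and $\alpha$ be as in (2). With probability at least $1-d^{-1}$, the output of Algorithm 2 satisfies*

$$\mathrm{err}(\hat P)\le C\,\frac{\ell^2}{\sqrt n}\cdot\frac{R}{\alpha\beta}.$$

*For $r=1$, using one batch and the tests of Proposition 2.1 replaces $\ell^2$ by $\sqrt\ell$.*

The proof is given in Appendix A.4. The top $r$ eigenvalues may coincide or be widely spread, and the other eigenvectors may be dense. Exact sparsity is not required either, since only $R$ enters.

**Corollary 2.3.** *In each of the following models, a polynomial-time estimator attains the stated bound with probability at least $1-d^{-1}$.*

*(a) In model (1) with $\|M\|\le d^{10}$,*

$$\mathrm{err}(\hat P)\le C\,\frac{R\log^2d}{\alpha\beta}.$$

*For $r=1$ the bound improves to $C\sqrt{\log d}\,\|u\|_1/(\|u\|_\infty\beta)$.*

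*(b) Given $n$ i.i.d. centered vectors with covariance $\Sigma$ and sub-Gaussian norm at most a known $\sigma$,*

$$\mathrm{err}(\hat P)\le C\,\frac{\sigma^2}{\lambda_r(\Sigma)-\lambda_{r+1}(\Sigma)}\cdot\frac{R\,\ell^2}{\alpha\sqrt n}.$$

The exponent 10 may be replaced by any constant. For an $s$-sparse subspace with eigengap of order $\sigma^2$, part (b) reaches any constant accuracy from $\widetilde O(s/\alpha^2)$ samples. The Fantope bound asks for $\widetilde O(s^2/r)$.

## 3. Lower bounds

### 3.1. Computational limits

We use the following form of the $k$-partite planted clique conjecture of Brennan & Bresler (2020, Conjecture 2.3).

**Conjecture 3.1.** *Fix $c>0$, and let $b\to\infty$ with $k\le b^{1-c}$. Divide $kb$ vertices into $k$ known parts of size $b$. Under the null hypothesis, the graph is $G(kb,1/2)$. Under the alternative, a clique is added on one uniformly random vertex from each part. Every randomized polynomial-time test, even with polynomial advice, distinguishes the two with advantage $o(1)$.*

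**Theorem 3.2.** *Assume Conjecture 3.1 and fix $c\in(0,1/2)$. Let $r$, $q$ and a unit vector $u\in\mathbb R^q$ depend on $d$, with $rq\le d^{1/2-c}$ and $\|u\|_1\ge4\|u\|_\infty$. There is an $r$-dimensional subspace $\mathcal U_0\subset\mathbb R^d$, supported on $rq$ coordinates, whose row norms there are $|u_1|,\dots,|u_q|$, each repeated $r$ times. It has $\alpha=\|u\|_\infty$ and $R\le\sqrt r\|u\|_1$, and it has the following property. If*

$$0<\beta\le\frac{\sqrt r\,\|u\|_1}{90\,\|u\|_\infty\log d},$$

*then there is a distribution over matrices $M$ under which every polynomial-time estimator in model (1) has $\mathbb E\,\mathrm{err}(\hat P)\to1$. Each of these matrices has norm at most $2d$, eigengap at least $\beta$, and principal subspace equal to a coordinate permutation of $\mathcal U_0$. For $r=1$, $\mathcal U_0$ is spanned by $u$ padded with zeros.*

The proof is in Appendix A.5. Hardness holds in particular for $\beta\le R/(90\alpha\log d)$, so Corollary 2.3(a) is tight on these subspaces up to a factor $O(\log^3d)$.

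For $r=1$, the theorem shows that the largest entry, singled out by Cai, Xian & Ying (2026), is the right statistic once $M$ is general. For example, take $u_i\propto i^{-1/4}$ for $i\le s$. Xu et al. (2025) reach the statistical rate for this profile in the spiked covariance model. In model (1), Theorem 3.2 requires $\beta=\widetilde\Omega(s^{3/4})$.

Let $\mathcal M(s,r,a,\beta)$ be the set of symmetric $M$ with $\|M\|\le d^{10}$ and eigengap at least $\beta$, whose principal subspace is $s$-sparse with peak level at least $a$.

**Corollary 3.3.** *Assume Conjecture 3.1 and fix $c\in(0,1/2)$. Let $s\le d^{1/2-c}$, $r\le s/8$ and $\sqrt{r/s}\le a\le1/2$. If $\beta\le\sqrt s/(225\,a\log d)$, then the worst-case expected error over $\mathcal M(s,r,a,\beta)$ of every polynomial-time estimator tends to 1.*

### 3.2. Statistical limits

The last statement is standard. We record it to confirm that the peak level does not move the statistical threshold.

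**Proposition 3.4.** *Let $r\le s/8$ and $0<a\le1/2$. On $\mathcal M(s,r,a,\beta)$, exhaustive search has error at most $Cs\log d/\beta^2$ with probability at least $1-d^{-1}$. If $s\ge C$ and $\beta\le c\sqrt s$, every estimator has worst-case expected error at least $1/20$.*

The proof is in Appendix A.6. Corollaries 2.3 and 3.3 and Proposition 3.4 together give the three regimes of Section 1.

## 4. Conclusions

The benefit of a large entry extends from one spike to principal subspaces of general matrices. At every rank, signal strength $\sqrt s/\alpha$ suffices in polynomial time, up to logarithms. Under Conjecture 3.1 it is also necessary in the range of Corollary 3.3.

Our results determine the threshold for consistency in the averaged loss. They do not give the optimal error above that threshold, nor the threshold in operator norm when $r$ grows. The lower bounds are proved for Wigner noise with $s\le d^{1/2-c}$. Denser subspaces, and a fast algorithm with the same guarantee, remain open.

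## A. Proofs

Appendix A.1 analyzes Algorithm 1 and collects elementary estimates. Appendix A.2 contains the two lemmas behind Theorem 2.2. The results of Sections 2 and 3 are then proved in order. We freely use $R\ge1\ge\alpha$, and we always take $\rho\ge\varepsilon$.

### A.1. Auxiliary Lemmas

**Lemma A.1.** *Let $\mathcal T$ be a family of at most $(dn)^{10}$ tests, chosen independently of the batch, and let $C_0\ell\le T\le n$ for a large universal constant $C_0$. With probability at least $1-(dn)^{-2}$, the output of Algorithm 1 is $\rho$-calibrated for $\mathcal T$ with $\rho=C\sqrt{\ell/T}$.*

*Proof.* Every test satisfies $\|\tau_H(N)\|\le\|N\|\le\|N\|_F$. Since $\|\nabla\phi\|\le\phi$, it follows that $\|\Gamma(H)\|_F\le1$. Projection onto $\mathcal K$ does not increase the distance to $M$, so

$$\|H_{t,l+1}-M\|_F^2\le\|H_{t,l}-M\|_F^2-\frac2{\sqrt n}\langle\Gamma(H_{t,l}),M-H_{t,l}\rangle+\frac1n.$$

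Summing over $l$ and using $\|2I-M\|_F^2\le d$ gives

$$\frac1{dn}\sum_{l\le dn}\langle\Gamma(H_{t,l}),M-H_{t,l}\rangle\le\frac1{\sqrt n}\le\eta.\tag{4}$$

Next let $N=A_t-M$ and fix $H$. By (3), $\|y^\top Nx\|_{L^p}\le Cp$ for unit $x,y$ and $p\ge2$. A trace test is a combination of such variables with total weight at most one. For a row test, the singular value decomposition of $X$ gives $\|X^\top Ne_i\|^2=\sum_k\sigma_k^2(y_k^\top Ne_i)^2$, with unit $y_k$ and $\sum_k\sigma_k^2\le1$. In both cases Minkowski's inequality shows that $\|\tau_H(N)\|$ has $L^p$ norm at most $Cp$.

The matrices $H_{t,l}$ depend only on $A_1,\dots,A_{t-1}$, and $\|M-H_{t,l}\|\le2$. Let $\mathbb E_t$ denote expectation given the past. For $C_0$ large, the increment $\xi_\tau$ of $S_\tau$ at time $t$ therefore satisfies $\mathbb E_t\big[\|\xi_\tau\|^2e^{\eta\|\xi_\tau\|}\big]\le C$.

The function $\log\phi$ is 1-Lipschitz and $\nabla^2\phi\preceq2\phi I$. Taylor's theorem gives

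$$\phi(y+z)\le\phi(y)+\langle\nabla\phi(y),z\rangle+\phi(y)\|z\|^2e^{\|z\|}.$$

Let $\Phi_t=\sum_\tau\phi(\eta S_\tau)$ after $t$ steps. The conditional expectation of the sum of the first-order terms is $\eta\Phi_{t-1}$ times the left side of (4). Hence $\mathbb E_t\Phi_t\le(1+C\eta^2)\Phi_{t-1}$, and $\mathbb E\Phi_T\le e|\mathcal T|e^{C\ell}$. Since $\phi(y)\ge e^{\|y\|}$, Markov's inequality gives $\max_\tau\|S_\tau\|\le C\sqrt{T\ell}$ with probability at least $1-\frac12(dn)^{-2}$.

The same argument applies to $S_\tau'=\sum_t\frac1{dn}\sum_l\tau_{H_{t,l}}(A_t-M)$, whose increments have conditional mean zero. Finally, $\operatorname{avg}\tau_H(M-H)=(S_\tau-S_\tau')/T$. $\square$

The next lemma is the classical series solution of Sylvester's equation (see Bhatia & Rosenthal, 1997).

**Lemma A.2.** *Let $H\in\mathcal K$ and $\theta\in\Theta$. Let $v$ lie in the span of the $u_k$ with $\lambda_k\ge\theta+\varepsilon$, and let $E_\theta y=0$. Then*

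$$\Big|v^\top y-\sum_{m=0}^{J-1}(\theta^mM^{-m-1}v)^\top(M-H)(H/\theta)^my\Big|\le\varepsilon\|v\|\|y\|.$$

*Proof.* The sum telescopes to $v^\top y-v^\top M^{-J}H^Jy$. The last term is at most $(1+\varepsilon/3)^{-J}\|v\|\|y\|\le e^{-J\varepsilon/4}\|v\|\|y\|\le\varepsilon\|v\|\|y\|$ in absolute value. $\square$

**Lemma A.3.** *(a) For every guide and every surrogate, $\|X_m\|_F\le\omega_m$.*

*(b) If a list is $\rho$-calibrated for (T3) and the columns of a fixed matrix $Z$ lie in $\mathcal U$, then $|\operatorname{avg}\langle Z,(M-H)X_m\rangle|\le2\rho R\,\omega_m\|Z\|_F$.*

*Proof.* (a) By definition, $G\Pi_\theta=(I-E_\theta)G\Pi_\theta$. Dropping the projector $\Pi_\theta$ on the right gives

$$\|X_m\|_F^2\le\sum_k\|Gx_k\|^2\cdot\varepsilon\sum_{\theta\in\Theta,\ \theta\ge h_k}(h_k/\theta)^{2m}.$$

The second factor is at most $\varepsilon+\int_{h_k}^3(h_k/\theta)^{2m}\,d\theta\le\varepsilon+6/(m+1)$. Also $\sum_k\|Gx_k\|^2=\operatorname{tr}G^2\le5r$.

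(b) Each row of $\operatorname{avg}(M-H)X_m$ has norm at most $\rho\omega_m$. For a standard Gaussian vector $g$ we have $Zg\in\mathcal U$, so

$$\sum_i\|Z^\top e_i\|=\sqrt{\pi/2}\ \mathbb E\|Zg\|_1\le2R\,\mathbb E\|Zg\|\le2R\|Z\|_F.$$

Apply Cauchy–Schwarz row by row. $\square$

### A.2. Technical Lemmas

Both lemmas are deterministic. They concern two consecutive lists of Algorithm 2, each $\rho$-calibrated for its own tests. We write $\operatorname{avg}$ for the first list and $\operatorname{avg}'$ for the second. The second list uses the guide $G=(\operatorname{avg}E_{(5r)})^{1/2}$.

Fix $\theta_*\in\Theta$ such that $h_{5r}\le\theta_*$ for at least half of the first list. Let $Q$ be the average of $E_{\theta_*}$ over the surrogates with this property. For them $E_{\theta_*}\preceq E_{(5r)}$, so

$$0\preceq Q\preceq I,\qquad Q\preceq2G^2.\tag{5}$$

Let $r'$ be the number of $k\le r$ with $\lambda_k\ge\theta_*+\varepsilon$. Let $\mathcal U_+=\mathrm{span}(u_1,\dots,u_{r'})$, with basis $U_+$ and projector $P_+$.

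The first lemma says that $Q$ nearly fixes each coordinate of each vector in $\mathcal U_+$.

**Lemma A.4.** *For every $j\in[d]$, we have $\|P_+(M-\theta_*I)(I-Q)e_j\|\le C\rho\ell R$.*

*Proof.* Let $v\in\mathcal U_+$ be a unit vector. Apply Lemma A.2 to the vectors $(M-\theta_*I)v$ and $(I-E_{\theta_*})e_j$, and average over the surrogates with $h_{5r}\le\theta_*$. By (T2), the conditional average of $(M-H)(H/\theta_*)^m(I-E_{\theta_*})e_j$ has $\ell_\infty$ norm at most $2\rho$.

The vector $\theta_*^mM^{-m-1}(M-\theta_*I)v$ lies in $\mathcal U$. Its Euclidean norm is at most $\sup_{x\ge0}x(1+x)^{-m-1}\le1/(m+1)$, so its $\ell_1$ norm is at most $R/(m+1)$. Therefore

$$|v^\top(M-\theta_*I)(I-Q)e_j|\le2\varepsilon+\sum_{m<J}\frac{2\rho R}{m+1}\le C\rho\ell R.\qquad\square$$

The second lemma says that the next list accounts for nearly all of the spectrum above $\theta_*$.

**Lemma A.5.** *With $\Delta=\rho\ell R/\alpha$,*

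$$\operatorname{avg}'\sum_{k\le r}(h_k-\theta_*)_+\ \ge\ \sum_{k\le r}(\lambda_k-\theta_*)_+-Cr\Delta.$$

*Proof.* The indices $r'<k\le r$ contribute at most $r\varepsilon$ to the sum on the right. In particular, we may assume $r'\ge1$.

*Step 1: A basis adapted to the guide.* Let $w$ attain the minimum in (2), and put $D=\mathrm{diag}(w)$ and $B=D^{1/2}(I-Q)$. By (5) and $D\preceq I$, every vector $v$ satisfies

$$v^\top Dv\le2\|Qv\|^2+2\|Bv\|^2\le4v^\top(G^2+B^\top B)v.\tag{6}$$

Hence $G^2+B^\top B$ defines an inner product on $\mathcal U_+$. Apply Gram–Schmidt to $u_1,\dots,u_{r'}$ in this inner product. This gives $V=[v_1,\dots,v_{r'}]$ with $v_k\in\mathrm{span}(u_1,\dots,u_k)$ and

$$\|GV\|\le1,\qquad\|BV\|\le1,\qquad\|Gv_k\|^2=1-\|Bv_k\|^2.\tag{7}$$

By (6),

$$\|V\|_F^2=\operatorname{tr}\big[(U_+^\top(G^2+B^\top B)U_+)^{-1}\big]\le4\operatorname{tr}\big[(U_+^\top DU_+)^{-1}\big]\le\frac{4r}{\alpha^2}.\tag{8}$$

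The last step uses that the inverse of a principal block of a positive definite matrix is dominated by the same block of its inverse.

*Step 2: The part missed by the guide.* Let $F=B(M-\theta_*I)P_+$. Lemma A.4 and $\sum_jw_j\le r$ give $\|F\|_F\le C\rho\ell R\sqrt r$.

Define $v_k'=(\lambda_k-\theta_*)(M-\theta_*I)^{-1}v_k$, with the inverse taken on $\mathcal U_+$, and let $V'=[v_1',\dots,v_{r'}']$. Since $v_k\in\mathrm{span}(u_1,\dots,u_k)$, we have $\|v_k'\|\le\|v_k\|$. Moreover $Fv_k'=(\lambda_k-\theta_*)Bv_k$. Thus, by (7) and (8),

$$\sum_{k\le r'}(\lambda_k-\theta_*)\|Bv_k\|^2=\operatorname{tr}\big[(BV)^\top FV'\big]\le\|BV\|\,\|F\|_F\|V'\|_F\le Cr\Delta.\tag{9}$$

*Step 3: Counting dimensions.* Fix a surrogate $H$ of the second list and a level $\theta\in\Theta$ with $\theta\ge\theta_*$. Let $K_\theta=\{k\le r':\lambda_k\ge\theta+\varepsilon\}$.

The projector $I-\Pi_\theta$ has rank at most $\operatorname{rank}E_\theta$. By (7), the matrix $\sum_{k\in K_\theta}Gv_kv_k^\top G$ is dominated by $I$ and has trace at most $r$. Its inner product with $I-\Pi_\theta$ is therefore at most $\min(r,\operatorname{rank}E_\theta)$. This says

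$$\sum_{k\in K_\theta}\|Gv_k\|^2\le\sum_{k\le r}\mathbf 1\{h_k>\theta\}+\sum_{k\in K_\theta}v_k^\top G\Pi_\theta Gv_k.$$

Multiply by $\varepsilon$ and sum over $\theta\ge\theta_*$. Writing $\Xi(H)=\varepsilon\sum_{\theta\ge\theta_*}\sum_{k\in K_\theta}v_k^\top G\Pi_\theta Gv_k$, we obtain

$$\sum_{k\le r'}(\lambda_k-\theta_*)\|Gv_k\|^2\le\sum_{k\le r}(h_k-\theta_*)_++2r\varepsilon+\Xi(H).\tag{10}$$

*Step 4: Bounding $\Xi$ by calibration.* The vector $G\Pi_\theta Gv_k$ has norm at most one and is annihilated by $E_\theta$. So Lemma A.2 applies to each term of $\Xi$. Define

$$Z_{m,\theta}=\sum_{k\in K_\theta}(\theta^mM^{-m-1}v_k)(Gv_k)^\top\quad\text{for }\theta\ge\theta_*,$$

put $Z_{m,\theta}=0$ for $\theta<\theta_*$, and let $Z_m=\sqrt\varepsilon\,[Z_{m,\theta}]_{\theta\in\Theta}$. Since $\varepsilon|\Theta|\le3$,

$$\Xi(H)\le\sum_{m<J}\langle Z_m,(M-H)X_m\rangle+3\varepsilon\sum_k\|v_k\|.\tag{11}$$

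By (8), the last term is at most $6r\varepsilon/\alpha$.

The matrix $Z_m$ does not depend on $H$, and its columns lie in $\mathcal U$. We have $\|\theta^mM^{-m-1}v_k\|\le(\theta/\lambda_k)^m\|v_k\|$ and $\|GV\|\le1$. Hence

$$\|Z_m\|_F^2\le\sum_k\|v_k\|^2\cdot\varepsilon\sum_{\theta\in\Theta,\ \theta\le\lambda_k-\varepsilon}(\theta/\lambda_k)^{2m}\le\frac{3\|V\|_F^2}{m+1}\le\frac{12r}{\alpha^2(m+1)}.$$

Average (11) over the second list and apply Lemma A.3(b):

$$\operatorname{avg}'\Xi\le\frac{C\rho Rr}{\alpha}\sum_{m<J}\Big(\sqrt{\frac{\varepsilon}{m+1}}+\frac1{m+1}\Big)+\frac{6r\varepsilon}\alpha\le Cr\Delta.\tag{12}$$

Finally, add (9) to the average of (10). The identity in (7) and the bound (12) then give the claim. $\square$

### A.3. Proof of Proposition 2.1

*Proof.* Choose the sign of $u$ and an index $j$ so that $u_j=\|u\|_\infty$. Choose $\theta\in\Theta\cap[\lambda-\varepsilon,\lambda]$. The vector $X=X_{\theta,j}(H)$ has norm at most one, and

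$$u^\top(M-H)X=u^\top(\theta I-H)X+(\lambda-\theta)u^\top X\ge(\theta-h_1)_+\|u\|_\infty-\varepsilon.$$

By the row tests, the average of the left side is at most $\rho\|u\|_1$. Hence

$$\operatorname{avg}h_1\ge\lambda-\varepsilon-\frac{\rho\|u\|_1+\varepsilon}{\|u\|_\infty}.$$

The trace test gives $\operatorname{avg}x_1^\top Mx_1\ge\operatorname{avg}h_1-\rho$. The claim follows because $\varepsilon\le\rho$ and $\|u\|_\infty\le1\le\|u\|_1$. $\square$

### A.4. Proof of Theorem 2.2 and Corollary 2.3

*Proof of Theorem 2.2.* Since $\mathrm{err}\le1$ and $\beta\le2$, any output satisfies the bound unless $n\ge C\ell^2$ and $\beta\ge2\varepsilon$. Assume both. Apply Lemma A.1 to each batch, conditionally on the earlier ones. With probability at least $1-d^{-1}$, every list is $\rho$-calibrated with $\rho=C\ell/\sqrt n$.

Work on this event, and write $\operatorname{avg}_i$ for the average over the $i$-th list. Let $\theta_0$ be the smallest point of $\Theta$ with $\theta_0\ge\lambda_{r+1}$. Define the deficit

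$$\delta_i=\sum_{k\le r}(\lambda_k-\theta_0)-\operatorname{avg}_i\sum_{k\le r}(h_k-\theta_0)_+.$$

*Step 1: A small deficit leaves few spurious eigenvalues.* By (T1),

$$\operatorname{avg}_i\sum_{k\le5r}(h_k-\theta_0)_+\le\operatorname{avg}_i\langle M-\theta_0I,E_{\theta_0}E_{(5r)}\rangle+5r\rho\le\sum_{k\le r}(\lambda_k-\theta_0)+5r\rho.$$

Therefore $4r\operatorname{avg}_i(h_{5r}-\theta_0)_+\le\delta_i+5r\rho$. By Markov's inequality, there is $\theta_*\in\Theta$ such that $h_{5r}\le\theta_*$ on at least half of the $i$-th list, and

$$\theta_0\le\theta_*\le\theta_0+\frac{\delta_i+5r\rho}{2r}+\varepsilon.$$

*Step 2: The deficit contracts.* Apply Lemma A.5 to lists $i$ and $i+1$:

$$\delta_{i+1}\le r(\theta_*-\theta_0)+Cr\Delta\le\tfrac12\delta_i+C'r\Delta.$$

Since $\delta_1\le2r$ and $2^{L-1}\ge n$, we get $\delta_L\le Cr\Delta$.

*Step 3: From eigenvalues to the subspace.* Let $Q'=\operatorname{avg}_LE_{\theta_0}E_{(r)}$, so that $0\preceq Q'\preceq\bar Q\preceq I$. By $\lambda_{r+1}\le\theta_0$ and (T1),

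$$\sum_{k\le r}(\lambda_k-\theta_0)\,u_k^\top\bar Qu_k\ge\langle M-\theta_0I,Q'\rangle\ge\sum_{k\le r}(\lambda_k-\theta_0)-\delta_L-r\rho.$$

For $k\le r$ we have $\lambda_k-\theta_0\ge\beta/2$. It follows that $r-\langle P,\bar Q\rangle\le Cr\Delta/\beta$.

The matrix $\hat P$ is a nearest rank-$r$ projector to $\bar Q$ in Frobenius norm, and $\|\bar Q\|_F^2\le r$. Hence

$$\|\hat P-P\|_F^2\le4\|\bar Q-P\|_F^2\le8\big(r-\langle P,\bar Q\rangle\big).\tag{13}$$

Thus $\mathrm{err}(\hat P)\le C\Delta/\beta$, which is the first claim.

For the variant with $r=1$, we may similarly assume $n\ge C_0\ell$. Use Lemma A.1 with $T=n$, so that $\rho=C\sqrt{\ell/n}$, and set $\bar Q=\operatorname{avg}x_1x_1^\top$. Proposition 2.1 gives

$$\beta\big(1-\langle P,\bar Q\rangle\big)\le\lambda_1-\langle M,\bar Q\rangle\le4\rho R/\alpha,$$

and (13) finishes the proof. $\square$

*Proof of Corollary 2.3.* For (a), take $n=d^{20}$ and draw independent GOE matrices $W_1,\dots,W_n$, with sample mean $\bar W$. The matrix $W/\sqrt n$ has the law of $\bar W$, and each of them is independent of the differences $W_t-\bar W$. The matrices $Y/\sqrt n+W_t-\bar W$ are therefore i.i.d. with law $M/\sqrt n+\mathrm{GOE}(d)$. After multiplication by a small constant $c$, they satisfy (3) with eigengap $c\beta/\sqrt n$. Apply Theorem 2.2.

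For (b), let $z_1,\dots,z_n$ be the samples. A product of two sub-Gaussian variables is sub-exponential, so $A_t=c\,z_tz_t^\top/\sigma^2$ satisfies (3). Apply Theorem 2.2 again. $\square$

### A.5. Proof of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Put $s=rq$ and take $d$ large.

*Step 1: A matrix with a large eigengap and small off-diagonal entries.* Let $z=\operatorname{sign}(u)/\|u\|_1$, so that $u-z$ is orthogonal to $u$. Define

$$K^0=uu^\top-(u-z)(u-z)^\top=uz^\top+zu^\top-zz^\top.$$

Then $K^0u=u$, the other eigenvalues are nonpositive, and $\|K^0\|\le q$. Since $\|u\|_1\|u\|_\infty\ge1$,

$$|K^0_{ij}|\le\frac{3\|u\|_\infty}{\|u\|_1},\qquad K^0_{ii}\le\frac{2\|u\|_\infty}{\|u\|_1}\le\frac12.$$

Choose orthogonal $r\times r$ matrices $O_1,\dots,O_q$ such that, for $i\ne j$, all entries of $O_iO_j^\top$ are at most $3\sqrt{\log d/r}$ in absolute value. Independent Haar matrices have this property with positive probability, because a coordinate of a uniform unit vector exceeds $t$ in absolute value with probability at most $2e^{-rt^2/2}$. For $r=1$, take $O_i=1$.

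Let $K$ be the $s\times s$ matrix with blocks $2\beta K^0_{ij}O_iO_j^\top$. It is orthogonally similar to $2\beta K^0\otimes I_r$. It has eigenvalue $2\beta$ on the range of the $s\times r$ matrix $U_0$ with blocks $u_iO_i$, and its other eigenvalues are nonpositive. The assumption on $\beta$ gives

$$\|K\|\le2d,\qquad K_{ii}\le\beta,\qquad|K_{ij}|\le\frac1{5\sqrt{\log d}}\quad(i\ne j).\tag{14}$$

Let $\mathcal U_0$ be the range of $U_0$, padded with zeros. Its row norms are as stated, and Cauchy–Schwarz in each block gives $R\le\sqrt r\|u\|_1$. Taking $w$ to be the indicator of a block with largest $|u_i|$ gives $\alpha\ge\|u\|_\infty$. The reverse inequality holds because every admissible $w$ has $\operatorname{tr}(U_0^\top\mathrm{diag}(w)U_0)\le r\|u\|_\infty^2$.

*Step 2: Hiding $K$ in a clique.* Let $k=\lfloor d^{1/2-c}\rfloor\ge s$ and $b=\lfloor d/k\rfloor$, so that $k\le b^{1-2c}$. Fix disjoint sets $B_1,\dots,B_s\subset[d]$ of size $b$, and choose $v_i\in B_i$ independently and uniformly.

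Define $M$ to have diagonal entries $K_{ii}$ throughout $B_i$, entry $K_{ij}$ at position $(v_i,v_j)$ for $i\ne j$, and zeros elsewhere. Up to a permutation, $M$ is the direct sum of $K$ and a diagonal matrix with entries at most $\beta$. By (14), it has all the properties stated in the theorem.

We generate $Y$ from any $s$ parts of a planted clique instance, identified with $B_1,\dots,B_s$. The Gaussianization follows Ma & Wu (2015) and Brennan et al. (2018). Let $\varphi_\mu$ be the $\mathcal N(\mu,1)$ density. For a pair of vertices in $B_i\times B_j$ with $i<j$, set $\mu=K_{ij}$. Draw the corresponding entry from $\varphi_\mu$ if the edge is present. Otherwise draw it, by rejection sampling, from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. Complete the matrix symmetrically with fresh GOE entries, and add the diagonal of $M$, which does not depend on the $v_i$.

A clique edge yields exactly $\mathcal N(\mu,1)$. A fair random edge yields a law whose total variation distance from $\mathcal N(0,1)$ is at most

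$$\int(\varphi_\mu-2\varphi_0)_+\le\mathbb P\big(\mu g+\mu^2/2>\log2\big)\le d^{-4},\qquad g\sim\mathcal N(0,1).$$

Conditionally on the clique, the output is thus within $o(1)$ of model (1) in total variation.

*Step 3: An estimate reveals a clique vertex.* Suppose a polynomial-time estimator has $\mathbb E\langle\hat P,P\rangle\ge\delta r$ for a constant $\delta>0$ and infinitely many $d$. Define

$$p_i=\frac{\hat P_{v_iv_i}}{\sum_{j\in B_i}\hat P_{jj}}\quad\Big(\text{with }\frac00=0\Big),\qquad\pi_i=\frac{(U_0U_0^\top)_{ii}}r.$$

The $\pi_i$ sum to one. Split the nonzero rows of the basis $U$ of $M$'s principal subspace according to whether $p_i\ge\delta/4$. The triangle inequality gives

$$\|\hat PU\|_F\le\Big(r\sum_{i:\,p_i\ge\delta/4}\pi_i\Big)^{1/2}+\Big(\sum_{i:\,p_i<\delta/4}\hat P_{v_iv_i}\Big)^{1/2}.$$

The second sum is at most $\delta r/4$, because $\operatorname{tr}\hat P=r$. Squaring yields

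$$\frac{\langle\hat P,P\rangle}r\le\frac8\delta\sum_i\pi_ip_i+\frac\delta2.$$

So some fixed index $i_0$ has $\mathbb Ep_{i_0}\ge\delta':=\delta^2/16$. Sampling $j\in B_{i_0}$ with probability proportional to $\hat P_{jj}$ returns $v_{i_0}$ with probability at least $\delta'$. We take $K$ and $i_0$ as advice.

*Step 4: Detecting the clique.* For each of the $k$ parts of the graph, run Steps 2 and 3 with that part in the role of $B_{i_0}$. This produces one vertex per part.

Under the alternative, the expected fraction of clique vertices among them is at least $\delta'-o(1)$. With probability at least $\delta'/2-o(1)$, at least $\delta'k/2$ of them therefore lie in the clique. In that case the $\pm1$ adjacency matrix on the $k$ chosen vertices, with zero diagonal, has norm at least $\delta'k/2-1$.

Under the null hypothesis, Hoeffding's inequality, a net of the sphere and a union bound over the $b^k$ possible choices show that all such matrices have norm at most $C\sqrt{k\log d}=o(k)$, with probability $1-o(1)$. Thresholding this norm gives a test with constant advantage, contradicting Conjecture 3.1. $\square$

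*Proof of Corollary 3.3.* Take $q=\lfloor s/r\rfloor\ge8$ and $u_1=\max(a,q^{-1/2})$, and let the other entries of the unit vector $u$ be equal. Since $q\ge s/(2r)$, we have $a\le\|u\|_\infty=u_1\le\min(\sqrt2\,a,1/2)$. Also $\|u\|_1\ge\sqrt{3(q-1)/4}\ge0.8\sqrt q$. Hence $\|u\|_1\ge4\|u\|_\infty$ and $\sqrt r\|u\|_1/\|u\|_\infty\ge0.4\sqrt s/a$. Apply Theorem 3.2. $\square$

### A.6. Proof of Proposition 3.4

*Proof.* Let $\hat P$ maximize $\langle Y,\cdot\rangle$ over projectors onto $s$-sparse subspaces of dimension $r$. By a net argument and a union bound, with probability at least $1-d^{-1}$ every principal submatrix of $W$ of size at most $2s$ has norm at most $C\sqrt{s\log d}$. The difference $\hat P-P$ is supported on such a submatrix and has rank at most $2r$. Therefore

$$\frac\beta2\|\hat P-P\|_F^2\le\langle M,P-\hat P\rangle\le\langle W,\hat P-P\rangle\le C\sqrt{rs\log d}\,\|\hat P-P\|_F.$$

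The first inequality is the curvature bound of Vu et al. (2013), obtained by expanding in the eigenbasis of $M$. This proves the upper bound.

For the lower bound, let $F$ be a Haar-distributed $(s-r)\times r$ matrix with orthonormal columns. Let $U$ consist of the blocks $aI_r$ and $\sqrt{1-a^2}\,F$, padded with zero rows. Then $M=\beta UU^\top$ belongs to $\mathcal M(s,r,a,\beta)$.

Fix a rank-$r$ projector $Q$, and regard $F$ as padded with zeros. We have $\|QU\|_F\le\sqrt r/2+\|QF\|_F$. The last term is 1-Lipschitz in $F$, and its mean is at most $r/\sqrt{s-r}\le\sqrt{r/7}$. A 1-Lipschitz function of $F$ exceeds its mean by $t$ with probability at most $e^{-cst^2}$ (Meckes, 2019, Chapter 5). Hence $\mathbb P(\|QU\|_F\ge0.93\sqrt r)\le e^{-c'rs}$.

The joint law of $(F,Y)$ has Kullback–Leibler divergence $\beta^2r/4$ from the law under which $Y$ is an independent GOE matrix. By data processing, every estimator satisfies

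$$\mathbb P\big(\|\hat PU\|_F\ge0.93\sqrt r\big)\le\frac{\beta^2r/4+\log2}{c'rs}\le\frac12$$

when $s\ge C$ and $\beta\le c\sqrt s$. Its expected error is then at least $(1-0.93^2)/2>1/20$. $\square$
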